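# THE EXACT ORDER OF BANK OVERFITTING UNDER STOCHASTICALLY ROUNDED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language agent that edits its memory against a reused set of $n$ tasks can overestimate the value of the resulting bank. Information-Constrained Memory Evolution (ICME) limits this effect by stochastically rounding each of $T$ measured gains to $r$ bits. Its main theorem bounds the expected optimism by a quantity of order $\sqrt{Tr/n}$. We determine the worst-case expected optimism of this channel, up to universal constants, for every $n$, $T$ and $r$. At fixed precision it is of order $\min\{1,\,T/n,\,\sqrt T/n^{3/4}\}$, so the feedback set needs to grow only as $T^{2/3}$. An explicit tail bound gives the same growth rate for individual runs. Neither the algorithm nor its statistical assumptions change. We also show that no bounded, unbiased, memoryless encoder that transmits zero exactly can improve the exponent $2/3$.

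## 1 INTRODUCTION

Self-improving agents often score many successive changes on the same tasks. Each score influences later changes, so the final system depends on the sample that evaluates it (Dwork et al., 2015). The question is how many rounds of feedback a sample can support.

ICME (Anonymous, 2027) studies this question for memory editing. An evaluator measures the gain of each edit and rounds it stochastically to a grid of spacing $1/K$, where $K=2^{r-1}-1$. The result is unbiased, and a zero gain is always reported as zero. Let $G$ be the final bank's feedback-set utility minus its population utility, and let $\tau=T-1$. Theorem 1 of that paper states

$$
|\mathbb EG|\le\sqrt{\frac{\kappa_T}{2n}},\qquad \kappa_T=\tau\ln(2K+1)-\sum_{t\le\tau}\mathbb Eh_2(\rho_t),\tag{1}
$$

where $h_2(\rho_t)\le\ln2$ is the entropy of the rounding coin in round $t$. Since $\kappa_T\ge\tau\ln(K+\tfrac12)$, this guarantee expires after $O(n)$ rounds. The accompanying lower bound allows an arbitrary encoder, so it leaves the behavior of the actual channel open.

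We settle that behavior with three results.

- **A smaller effective alphabet.** The alphabet size $1+2K$ can be replaced by $1+2K\sqrt{\pi/n}$, at the cost of a factor $\sqrt2$ in the bound. This holds in expectation and with high probability, for every adaptive learner (Theorem 1).
- **Matching bounds at every precision.** We find the order of the worst-case expected optimism for all $(n,\tau,K)$, with no logarithmic gap. The lower bounds use ICME's own encoder and update rule (Theorem 2).
- **The cost of an exact zero.** Every bounded, unbiased, memoryless encoder that preserves zero can be overfit in $O(n^{3/2}\log n)$ rounds. Two-bit stochastic rounding attains this horizon up to the logarithm (Theorem 3).

## 2 RELATED WORK

**Counting feedback.** Description length and mutual information bound the bias caused by data reuse (Dwork et al., 2015; Russo & Zou, 2016; Xu & Raginsky, 2017). The Ladder reduces the number of possible transcripts by reporting only improvements (Blum & Hardt, 2015). Recent analyses of agents also count transcripts or their entropy (Bertran et al., 2026; Wang et al., 2026). The closest earlier result is (1). Applied to stochastic rounding, these arguments charge at least a constant per round, whereas we charge $O(K/\sqrt n)$.

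**Mechanisms for adaptive queries.** Calibrated noise supports roughly $n^2$ queries (Bassily et al., 2016; Feldman & Steinke, 2018), as does subsampling (Blanc, 2023). Gribelyuk et al. (2026) answer $k$ queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. Deterministic mechanisms can be defeated in $\widetilde O(n)$ queries (Cohen et al., 2026). We do not improve the rates for unrestricted mechanisms. We show that the two requirements behind ICME's encoder, unbiasedness and an exact zero, lead to the intermediate exponent $3/2$.

**Proof techniques.** Lemma 1 bounds a weighted Shtarkov sum, an object from universal coding (Shtarkov, 1987; Grünwald, 2007). Charging changes in query answers to a relative-entropy potential is familiar from Hardt & Rothblum (2010). Conditioning on a bad event to obtain a tail bound follows Marton (1986). Our high-precision upper bound uses the rectangle property of communication protocols (Kushilevitz & Nisan, 1997) and an adaptive analogue of entropy increments of random walks (Kaimanovich & Vershik, 1983). The lower bounds in Theorem 2 adapt the majority attack (Dwork et al., 2015; Blum & Hardt, 2015) and reconstruction from random linear measurements (Dinur & Nissim, 2003).

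## 3 PRELIMINARY STUDY

How often does a code say anything about the sample? Consider a fixed edit with zero population gain. Its measured gain $\Delta$ satisfies $\mathbb E|\Delta|\le n^{-1/2}$, so its rounded gain is nonzero with probability at most $K/\sqrt n$. This suggests that only about $\tau K/\sqrt n$ rounds matter.

**Adaptivity is the obstacle.** After many rounds, the tasks are no longer independent given the transcript. The learner may then find edits whose measured gain is uncertain on a scale much larger than $n^{-1/2}$, and the calculation above fails. Our proof therefore accounts for all rounds together. An unusually informative code must move the posterior mean of the empirical distribution, and the total movement is itself limited by the information released.

## 4 METHOD

**Overview.** We treat each edit as a bounded query to the feedback sample. The upper bounds allow any rule for choosing queries and the final bank. The lower bounds are realized inside ICME.

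**Setting.** Fix integers $n,\tau,K\ge1$. Let $D=(Z_1,\dots,Z_n)$ be the feedback sample and $P_n$ its empirical distribution. Write $\mu f=\int f\,d\mu$. If $u(\mathcal M,z)\in[0,1]$ is the utility of bank $\mathcal M$ on task $z$, the edit from $\mathcal M_t^-$ to $\mathcal M_t$ defines

$$
q_t(z)=u(\mathcal M_t,z)-u(\mathcal M_t^-,z),\qquad \Delta_t=P_nq_t,\qquad C_t=\lfloor K\Delta_t+U_t\rfloor .
$$

Here $U_t$ is uniform on $[0,1)$, and the decoded reward is $C_t/K$. Up to a shift by $K$, this is ICME's code. Given the sample and the past,

$$
\Pr(C_t=k)=\Lambda(K\Delta_t-k),\qquad \Lambda(y)=\max\{0,1-|y|\}.
$$

The final bank has utility $f=u(\mathcal M_T,\cdot)$ and optimism $G=P_nf-Pf$.

**Assumption 1 (Isolated feedback).** The sample $D\sim P^n$, the learner's resources $V$, and $U_1,\dots,U_\tau$ are independent. Each $q_t$ takes values in $[-1,1]$ and is determined by $(V,C_{<t})$. The function $f$ takes values in $[0,1]$ and is determined by $(V,C)$, where $C=C_{1:\tau}$.

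The hypotheses of (1) imply Assumption 1, because the last edit is applied before its reward arrives.

### 4.1 An effective alphabet for rounded feedback

**Theorem 1 (Effective-alphabet bound).** *Under Assumption 1, let $\theta\in(0,1)$ and $N_\theta=1+K\sqrt{2\pi/(\theta n)}$. Then*

$$
I(D;C\mid V)\le\frac{\tau\ln N_\theta}{1-\theta},\qquad |\mathbb EG|\le\sqrt{\frac{\tau\ln N_\theta}{2(1-\theta)n}},\tag{2}
$$

*and, for every $\epsilon>0$ and either sign,*

$$
\Pr(\pm G\ge\epsilon)\le N_\theta^{\,\tau}\,e^{-2(1-\theta)n\epsilon^2}.\tag{3}
$$

*In particular, with probability at least $1-\delta$,*

$$
|G|\le\sqrt{\frac{\tau\ln\big(1+2K\sqrt{\pi/n}\big)+\ln(2/\delta)}{n}}.\tag{4}
$$

*Proof sketch.* Because $\Lambda$ is concave on its support, the information in one code is at most $\ln N_\theta$ plus a multiple of the squared change in the posterior mean of $\Delta_t$. These extra terms sum to at most $\theta$ times the total information, and can be absorbed. The same argument applies after conditioning on a large gap (Appendix A.1).

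### 4.2 The worst case at every precision

Let $\Gamma(n,\tau,K)$ be the supremum of $|\mathbb EG|$ over all task distributions and learners satisfying Assumption 1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants.

**Theorem 2 (Exact order of bank overfitting).** *If $K\le\sqrt n$, then*

$$
\Gamma(n,\tau,K)\asymp\min\left\{1,\ \frac{\tau K}{n},\ \frac{\sqrt{\tau K}}{n^{3/4}}\right\}.\tag{5}
$$

*If $K\ge\sqrt n$ and $x=\frac\tau n\ln(1+K/\sqrt n)$, then*

$$
\Gamma(n,\tau,K)\asymp\min\left\{1,\ \sqrt{\frac\tau n+\frac{x}{\ln(e+1/x)}}\right\}.\tag{6}
$$

*Both statements remain true when the supremum is restricted to instances of ICME, with the actor, smooth editor policy, reset schedule and bank capacity free to vary.*

*Proof sketch.* Theorem 1 and a coupling give the upper bound in (5). For (6), Theorem 1 gives only $\sqrt x$. To gain the logarithm, we simulate the codes by exact sums and compare the entropies of partial sums at many block sizes (Appendix A.2). A majority vote over nonzero codes and a reconstruction attack give the lower bounds (Appendix A.3).

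### 4.3 Encoders with an exact zero

Call an encoder *admissible* if it maps a gain $\Delta\in[-1,1]$ to a random reward $R$ in a fixed finite subset of $[-1,1]$, with

$$
\mathbb E[R\mid\Delta]=\Delta,\qquad R=0\ \text{ whenever }\Delta=0 .
$$

The same encoder is applied in each round with fresh randomness. It may depend on $n$ and $\tau$, and it need not be continuous or monotone.

**Theorem 3 (Exact-zero barrier).** *For every admissible encoder used in place of stochastic rounding,*

$$
\sup\mathbb EG\ \ge\ 1-\exp\left(-\frac{\tau}{28\,(7+3\lceil\log_2n\rceil)\,n^{3/2}}\right),
$$

*where the supremum is over the ICME instances allowed in Theorem 2.*

*Proof sketch.* To hide a gain of size $n^{-1/2}$, an unbiased encoder must be noisy at that scale. At zero it has no noise. The noise level must therefore rise across $O(\log n)$ scales, and a rapid rise itself reveals information (Appendix A.4).

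## 5 CONSEQUENCES

### 5.1 RQ1: How many feedback tasks suffice?

By (4), $|G|\le\epsilon$ with probability at least $1-\delta$ whenever

$$
n\ge\max\left\{4(\tau K)^{2/3}\epsilon^{-4/3},\ 2\epsilon^{-2}\ln(2/\delta)\right\}.
$$

The table compares sufficient sample sizes for the numerical example of Anonymous (2027), which has $T=192$, $r=4$ and $\epsilon=0.05$.

| Guarantee | Anonymous (2027) | Theorem 1, $\theta=1/2$ |
|---|---|---|
| Expected signed gap | 103,448 | 14,400 |
| Two-sided, 95% confidence | 104,186 | 15,500 |

At $r=4$ and $n\ge204$, the bound (2) with $\theta=1/2$ is smaller than (1), even with the largest possible entropy subtraction. For smaller samples one can take the minimum of the two. Both remain trivial at the experimental size $n=12$.

**Takeaway (RQ1).** At fixed precision and fixed small tolerance, order $T^{2/3}$ tasks are sufficient, and by (5) they are necessary in the worst case.

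### 5.2 RQ2: Does the bit budget measure overfitting risk?

For $K\le\sqrt n$, the worst case is governed by $\tau K\asymp T2^r$. The allocations $(r,T)=(2,1536),(4,768),(8,384)$ all spend 3,072 bits, but their values of $\tau K$ are 1,535, 5,369 and 48,641.

Higher precision behaves differently. If $\sqrt n\le K\le n^b$ and $\tau\le n^{1-\gamma}$ for fixed $b,\gamma>0$, then (6) is of order $\sqrt{\tau/n}$, with constants depending on $b$ and $\gamma$. In this range, (1) is loose by a factor of order $\sqrt{\log n}$.

**Takeaway (RQ2).** While the grid is coarser than the sampling error, one more bit costs about as much as doubling the horizon. Beyond that point, further bits cost little.

### 5.3 RQ3: What does an exact zero cost?

The encoder $R\in\{-1,1\}$ with mean $\Delta$ is unbiased but does not preserve zero. It can be implemented by sampling one task and flipping a coin. Blanc (2023, Theorem 2) bounds the information in $\tau$ such responses by $4\tau/n$, which gives $|\mathbb EG|\le\sqrt{2\tau}/n$.

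**Takeaway (RQ3).** Requiring an exact zero shortens the achievable horizon from at least order $n^2$ to order $n^{3/2}$, up to a logarithm.

## 6 CONCLUSION

We determined the worst-case expected optimism of ICME's feedback channel for all sample sizes, horizons and precisions, and gave an explicit bound for individual runs. The lower bounds use designed actors and editors, so a particular language model may overfit less. It remains open whether some admissible encoder gains the logarithmic factor left by Theorem 3.

## A PROOFS

All spaces are standard Borel, all maps are measurable, and entropies are in nats. We set $\operatorname{sgn}0=0$ and $a=K/\sqrt n$. We use four standard facts.

- **Pinsker's inequality.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Superadditivity.** If $Q$ has marginals $Q_i$, then $\mathrm{KL}(Q\|P^n)\ge\sum_i\mathrm{KL}(Q_i\|P)\ge n\,\mathrm{KL}(\frac1n\sum_iQ_i\|P)$. In particular, $\sum_iI(Z_i;Y)\le I(D;Y)$.
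- **Moment comparison.** $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. A sum $S$ of $m$ independent fair signs has $\mathbb ES^4\le3m^2$, so $\mathbb E|S|\ge\sqrt{m/3}$.
- **Paley–Zygmund.** For $X\ge0$ and $s\in(0,1)$, $\Pr(X\ge s\,\mathbb EX)\ge(1-s)^2(\mathbb EX)^2/\mathbb EX^2$.

### A.1 The effective-alphabet bound

**Lemma 1 (Weighted code count).** *For $\mu\in\mathbb R$, $\lambda>0$ and any real numbers $(y_k)_{k\in\mathbb Z}$,*

$$
\sum_k\Lambda(y_k-k)\,e^{-\lambda(y_k-\mu)^2}\le1+\sqrt{\pi/\lambda}.
$$

*Proof.* Let $U$ be uniform on $[0,1)$. Let $W\ge0$ be independent of $U$, with $\Pr(W\ge w)=e^{-\lambda w^2}$. The $k$th term equals

$$
\Pr\big(\lfloor y_k+U\rfloor=k,\ |y_k-\mu|\le W\big)\le\Pr\big(\lfloor\mu-W+U\rfloor\le k\le\lfloor\mu+W+U\rfloor\big).
$$

Since $\mathbb E\lfloor y+U\rfloor=y$, the right sides sum to $1+2\mathbb EW=1+\sqrt{\pi/\lambda}$. □

**Proposition 1 (Information after conditioning).** *Fix $V=v$. Let $E$ be an event determined by $(D,C)$, with probability $p>0$. Let $Q$ be the law of $(D,C)$ given $E$, and put $I_Q=\mathbb E_Q\mathrm{KL}(Q_{D\mid C}\|P^n)$. Then*

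$$
2n(\mathbb E_QG)^2\le I_Q\le\frac{\tau\ln N_\theta+\ln(1/p)}{1-\theta}.
$$

*Proof.* Write $X_t=K\Delta_t$. For a transcript $c$ with $Q(c)>0$, the density of $Q_{D\mid C=c}$ with respect to $P^n$ is

$$
\frac{\mathbf 1_E\prod_t\Lambda(X_t-c_t)}{p\,Q(c)}.
$$

These finitely many densities are bounded, so $I_Q<\infty$. Taking expected logarithms gives

$$
I_Q=\ln\frac1p+\sum_{t=1}^\tau\mathbb E_Q\ln\frac{\Lambda(X_t-C_t)}{Q(C_t\mid C_{<t})}.\tag{7}
$$

Define the probability measures $m_t=\mathbb E_Q[P_n\mid C_{1:t}]$ for $0\le t\le\tau$.

*One round.* Fix $C_{<t}$, which determines $q_t$. Put $\mu=Km_{t-1}q_t$ and $p_k=Q(C_t=k\mid C_{<t})$. For $p_k>0$, let $y_k=\mathbb E_Q[X_t\mid C_{<t},C_t=k]$. This is the value of $Km_tq_t$ when $C_t=k$.

Almost surely $|X_t-C_t|<1$, and $\ln\Lambda$ is concave on $(-1,1)$. For any $\lambda>0$, two applications of Jensen's inequality therefore bound the conditional expectation of the $t$th term in (7) by

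$$
\sum_kp_k\ln\frac{\Lambda(y_k-k)}{p_k}\le\lambda\sum_kp_k(y_k-\mu)^2+\ln\sum_{k:\,p_k>0}\Lambda(y_k-k)e^{-\lambda(y_k-\mu)^2}.
$$

Since $|q_t|\le1$, Pinsker's inequality gives $(m_tq_t-m_{t-1}q_t)^2\le2\,\mathrm{KL}(m_t\|m_{t-1})$. Together with Lemma 1, this yields

$$
I_Q\le\ln\frac1p+\tau\ln\big(1+\sqrt{\pi/\lambda}\big)+2\lambda K^2\sum_t\mathbb E_Q\mathrm{KL}(m_t\|m_{t-1}).\tag{8}
$$

*All rounds.* Because $m_{t-1}=\mathbb E_Q[m_t\mid C_{<t}]$,

$$
\mathbb E_Q\mathrm{KL}(m_t\|m_{t-1})=\mathbb E_Q\mathrm{KL}(m_t\|P)-\mathbb E_Q\mathrm{KL}(m_{t-1}\|P).
$$

The sum in (8) is thus at most $\mathbb E_Q\mathrm{KL}(m_\tau\|P)$, which is at most $I_Q/n$ by superadditivity. Choose $\lambda=\theta n/(2K^2)$ and subtract $\theta I_Q$ from both sides of (8). This proves the upper bound on $I_Q$.

Finally, $\mathbb E_QG=\mathbb E_Q[m_\tau f-Pf]$ and $f\in[0,1]$. Pinsker's and Jensen's inequalities give $(\mathbb E_QG)^2\le\frac12\mathbb E_Q\mathrm{KL}(m_\tau\|P)\le I_Q/(2n)$. □

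*Complete proof of Theorem 1.* Take $E$ to be the whole space and average over $v$ to obtain (2). Next take $E=\{\pm G\ge\epsilon\}$. If its probability $p$ given $V=v$ is positive, Proposition 1 gives $2(1-\theta)n\epsilon^2\le\tau\ln N_\theta+\ln(1/p)$. Solving for $p$ and averaging over $v$ proves (3). Setting $\theta=1/2$ and adding the two tails proves (4). □

### A.2 Upper bounds at every precision

In a *blackboard protocol*, the sample is divided into blocks. At each of a bounded number of steps, the transcript so far selects one block and a finite-valued function of that block's data. The value of the function is appended to the transcript.

**Lemma 2 (Averaging over blocks).** *Divide $m$ independent tasks with law $P$ into $B$ blocks of equal size. Let $\Pi$ be a blackboard transcript, let $f\in[0,1]$ be determined by $\Pi$, and put $\bar I=\frac1m\sum_iI(Z_i;\Pi)$. Then*

$$
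|\mathbb E[P_mf-Pf]|\le\sqrt{\bar I/B}+\bar I.
$$

*Proof.* Pad the protocol to a fixed length. By induction, the datasets consistent with the first $s$ announcements form a product set. Its factor for block $A$ changes only when $A$ speaks.

Let $L_{A,s}(z)$ be the density, with respect to $P$, of the posterior law of a uniformly chosen task in $A$ after $s$ steps. For $P$-almost every $z$, this is a nonnegative martingale in $s$ that starts at $1$ and changes only when $A$ speaks. Write $L_A$ for its final value, and use a bar for averages over blocks. Since $\int\bar L\,dP=1$,

$$
|\mathbb E[P_mf-Pf]|=\left|\mathbb E\int f(\bar L-1)\,dP\right|\le\int\mathbb E(1-\bar L)_+\,dP.\tag{9}
$$

Fix $z$ and put $d_A=\mathbb E[L_A\ln L_A]$. The Doob decomposition of the supermartingale $\sqrt{L_{A,s}}$ gives

$$
\sqrt{L_A}=1+\xi_A-\zeta_A,
$$

where $\xi_A$ is the final value of a mean-zero martingale and $\zeta_A\ge0$. The elementary inequality

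$$
y\ln y\ge2y-2\sqrt y\qquad(y\ge0)\tag{10}
$$

gives $2\mathbb E\zeta_A=2-2\mathbb E\sqrt{L_A}\le d_A$.

Let $\ell_s=L_{A,s}/L_{A,s-1}$, with $\ell_s=1$ when the denominator vanishes. Write $\mathbb E_{s-1}$ for expectation given the first $s-1$ announcements. Then $\mathbb E_{s-1}\ell_s=1$, and (10) bounds the conditional variance of $\sqrt{\ell_s}$ by

$$
1-(\mathbb E_{s-1}\sqrt{\ell_s})^2\le2-2\mathbb E_{s-1}\sqrt{\ell_s}\le\mathbb E_{s-1}[\ell_s\ln\ell_s].
$$

Consequently $\mathbb E\xi_A^2\le\sum_s\mathbb E[L_{A,s-1}\ell_s\ln\ell_s]=d_A$. Martingales belonging to different blocks never move at the same step, so they are orthogonal. Hence $\mathbb E\bar\xi^2\le\bar d/B$.

Now $1-L_A\le2(1-\sqrt{L_A})=2\zeta_A-2\xi_A$, and $2\mathbb E(-\bar\xi)_+=\mathbb E|\bar\xi|$. Therefore

$$
\mathbb E(1-\bar L)_+\le\bar d+\sqrt{\bar d/B}.
$$

Convexity of relative entropy gives $\int\bar d\,dP\le\bar I$. Substitute into (9) and apply Jensen's inequality. □

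In a *sum protocol*, the sample is divided into $2^J$ groups of equal size, with $J\ge1$. At each of a bounded number of steps, the transcript so far either stops the protocol or selects a bounded integer-valued function of each group's data. Only the sum over groups is released.

**Lemma 3 (Bias of exact sums).** *Let $\Pi$ be the transcript of a sum protocol on $m$ independent tasks with law $P$. If $f\in[0,1]$ is determined by $\Pi$, then*

$$
|\mathbb E[P_mf-Pf]|\le\sqrt{\frac{2H(\Pi)}{Jm}}+\frac{2^JH(\Pi)}{Jm}.
$$

*Proof.* Place the groups at the leaves of a complete binary tree. Its nodes at depth $j$ divide the sample into $2^j$ blocks. Let $\Pi_j$ list the partial sums over these blocks at every step of the original protocol, and put $H_j=H(\Pi_j)$. Then $\Pi_0=\Pi$. Each $\Pi_j$ is a blackboard transcript for its blocks, and it determines $\Pi$.

For a node $A$, let $\mathcal R_A$ be the set of values of $D_A$ that reproduce the observed partial sums on $A$, under the functions actually selected. Put $e_A=\mathbb E[-\ln P^{|A|}(\mathcal R_A)]$. Equal partial sums give equal totals, and hence the same next selection. By induction over steps, the datasets reproducing $\Pi_j$ are exactly the product of the sets $\mathcal R_A$ at depth $j$. Thus

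$$
H_j=\sum_{A\text{ at depth }j}e_A.
$$

For $j<J$, let $F$ and $F'$ be the unions of the left and right children of the depth-$j$ nodes. With $D_F$ fixed, $D_{F'}$ reproduces $\Pi_j$ exactly when each right child reproduces its own partial sums. Hence $H(\Pi_j\mid D_F)$ is the sum of $e_A$ over right children. Likewise, $H(\Pi_j\mid D_{F'})$ is the sum over left children. Superadditivity now gives

$$
\sum_iI(Z_i;\Pi_j)\le I(D_F;\Pi_j)+I(D_{F'};\Pi_j)=2H_j-H_{j+1}.
$$

These bounds telescope:

$$
\sum_{j<J}2^{-j-1}(2H_j-H_{j+1})=H_0-2^{-J}H_J\le H_0.
$$

Some $j<J$ therefore satisfies $\frac1m\sum_iI(Z_i;\Pi_j)\le2^{j+1}H_0/(Jm)$. Apply Lemma 2 to $\Pi_j$ with $B=2^j$. □

*Complete proof of the upper bounds in Theorem 2.* We always have $\Gamma\le1$.

*Low precision.* Theorem 1 gives $\Gamma\lesssim\sqrt{\tau K}/n^{3/4}$. For the remaining term in (5), replace $Z_i$ by an independent copy and rerun the protocol with the same $V$ and $U_{1:\tau}$. Call the new output $f'$. While the transcripts agree, the two values of $K\Delta_t$ differ by at most $2K/n$. The next codes then differ with probability at most $2K/n$, so $\Pr(f\ne f')\le2\tau K/n$. Since $\mathbb Ef'(Z_i)=\mathbb EPf$, averaging over $i$ gives $|\mathbb EG|\le2\tau K/n$.

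*High precision.* Let $a\ge1$, so that $x\ge\tau\ln2/n$. If $x>1/16$, the bound $\Gamma\le1$ suffices. Otherwise set

$$
J=\left\lfloor\tfrac14\log_2(1/x)\right\rfloor,\qquad M=2^J,\qquad m=M\lfloor n/M\rfloor.
$$

Then $J\ge1$, $J\asymp\ln(e+1/x)$, $M\le x^{-1/4}\le n$, and $m\ge n/2$. Divide the first $m$ tasks into $M$ equal groups. These tasks are independent of $W=(V,U_{1:\tau},Z_{m+1:n})$.

Given $W$, we compute the codes by a sum protocol. Write

$$
K\Delta_t+U_t=o_t+\sum_{g=1}^My_{t,g},\qquad y_{t,g}=\frac Kn\sum_{i\text{ in group }g}q_t(Z_i),
$$

where $o_t$ is determined by $(W,C_{<t})$. At stages $\ell=0,1,\dots$ of round $t$, release

$$
Y_{t,\ell}=\sum_g\lfloor M2^\ell y_{t,g}\rfloor.
$$

This locates $K\Delta_t+U_t$ in the interval $o_t+Y_{t,\ell}/(M2^\ell)+[0,2^{-\ell})$. End the round as soon as the floor function is constant on this interval. That constant is $C_t$.

The interval is a translate by $U_t$ of an interval independent of $U_t$. The round therefore continues beyond stage $\ell$ with probability at most $2^{-\ell}$, and uses at most three stages in expectation. To make the protocol finite, abort with output $0$ if any round is unfinished after stage $L$. This happens with probability at most $\tau2^{-L}$. Let $\Pi$ be the resulting transcript.

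Given $W$, the true codes $C$ and the earlier releases, each release has at most $2M$ possible values. Indeed,

$$
|Y_{t,0}-M(C_t-o_t)|<M,\qquad Y_{t,\ell+1}-2Y_{t,\ell}\in\{0,\dots,M\}.
$$

Stopping is determined by $W$ and the earlier releases, so the chain rule gives $H(\Pi\mid W,C)\le3\tau\ln(2M)$. Each code has at most two possible values given $(D,V,C_{<t})$, so Theorem 1 gives

$$
H(C\mid W)\le H(C\mid V)\le2\tau\ln(1+2\sqrt\pi\,a)+\tau\ln2\lesssim nx.
$$

Thus $H(\Pi\mid W)\lesssim nx+\tau J$, uniformly in $L$.

Apply Lemma 3 conditionally on $W$, average using Jensen's inequality, and let $L\to\infty$. Note that $|P_nf-P_mf|\le M/n$. With $\sigma^2=x/J+\tau/n$, we obtain

$$
|\mathbb EG|\lesssim\sigma+M\sigma^2+M/n.
$$

Finally, $1/n\le\sigma^2\le3x$, so $M\sigma\le\sqrt3\,x^{1/4}\le1$. Each of the three terms is at most $\sigma$, which proves the upper bound in (6). □

### A.3 Matching lower bounds

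**Lemma 4 (Realization by ICME).** *Fix queries $q_1,\dots,q_\tau$ with values in $[-1/2,1/2]$, an encoder with finitely many reward values, and a rule assigning a function $f\in[0,1]$ to each reward sequence. Instances of ICME approximate the resulting $\mathbb EG$ arbitrarily well.*

*Proof.* In each round, ICME samples a patch $p\sim\pi_\phi(\cdot\mid s)$ and applies it. On receiving reward $R_t$, it adds $\eta R_t\nabla_\phi\ln\pi_\phi(p\mid s)$ to $\phi$. The state $s$ includes the stream and round indices, so the policy can depend on $t$.

Reset the bank before every round, and give the empty bank utility $1/2$. Let $\phi\in(\mathbb R^3)^\tau$ start at zero. In round $t\le\tau$, the editor adds one of three entries, each giving utility $1/2+q_t$. It chooses among them by a softmax whose logits are block $t$ of $\phi$. The query is then $q_t$.

If entry $b$ is chosen, the update changes only block $t$, setting it to $\eta R_t(\mathbf e_b-(\frac13,\frac13,\frac13))$. A coordinate of largest absolute value in this block equals $2\eta R_t/3$. Thus $\phi_\tau$ has finitely many possible values, and each determines the reward sequence.

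For the last round, provide one entry for each possible output $f$, giving utility $f$. Choose their logits to be polynomials in $\phi$. By interpolation, the correct entry can be given probability arbitrarily close to one at every possible $\phi_\tau$. □

**Proposition 2 (Majority of nonzero codes).** *Put $\lambda_0=\tau\min\{1,a\}$. Some learner of the form in Lemma 4 has*

$$
\mathbb EG\gtrsim\min\{1,\ \lambda_0/\sqrt n,\ \sqrt{\lambda_0/n}\}.
$$

*Proof.* Let $P$ be uniform on $\{-1,1\}^\tau$, and set

$$
q_t(z)=z_t/2,\qquad\psi_t=\operatorname{sgn}C_t,\qquad f(z)=\tfrac12+\tfrac12\operatorname{sgn}\sum_t\psi_tz_t.
$$

Then $Pf=1/2$ and $\mathbb EG=\frac12\mathbb E\operatorname{sgn}\sum_t\psi_tZ_{1,t}$.

Given the sample, $\psi_t$ equals the sign of $S_t=\sum_iZ_{i,t}$ with probability $\omega_t=\min\{1,K|S_t|/(2n)\}$, and is zero otherwise. Paley–Zygmund gives $\Pr(S_t^2\ge n/4)\ge3/16$. Hence

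$$
p:=\Pr(\psi_t\ne0)\ge\tfrac3{64}\min\{1,a\}.
$$

The tasks are exchangeable and $\omega_t$ is nondecreasing in $|S_t|$, so

$$
\beta:=\mathbb E[\psi_tZ_{1,t}\mid\psi_t\ne0]=\frac{\mathbb E[|S_t|\omega_t]}{np}\ge\frac{\mathbb E|S_t|}{n}\ge\frac1{\sqrt{3n}}.
$$

The rounds are independent. Thus $\sum_t\psi_tZ_{1,t}$ is a sum of $N\sim\mathrm{Bin}(\tau,p)$ independent signs with mean $\beta$.

Fix $N\ge1$. By coupling, the expected sign of this sum is nondecreasing in $\beta$. Reduce the mean to $\beta'=\min\{\beta,1/(2\sqrt N)\}$, and let $S$ be a sum of $N$ fair signs. A change of measure shows that the expected sign is at least

$$
(1-\beta'^2)^{N/2}\,\mathbb E\sinh(|S|\operatorname{artanh}\beta')\ge\tfrac34\beta'\sqrt{N/3}\ge\tfrac15\min\{1,\sqrt{N/n}\}.
$$

Put $\lambda=\tau p\ge3\lambda_0/64$. Paley–Zygmund gives $\Pr(N\ge\lambda/2)\ge\lambda/(4+4\lambda)$, and $N\ge1$ on this event. Therefore

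$$
\mathbb EG\ge\frac{\lambda}{40(1+\lambda)}\min\left\{1,\sqrt{\frac{\max\{1,\lambda/2\}}n}\right\}.
$$

Considering $\lambda\le1$ and $\lambda>1$ separately proves the claim. □

The next construction takes its task distribution and moment estimate from Theorem 4 of Anonymous (2027). There, the evaluator transmits the best output directly. Here, the learner must recover a good output from rounded means.

**Proposition 3 (Reconstruction from precise codes).** *Suppose $a\ge10^4$, and let the integer $d\in[1,n]$ satisfy $20\,d\ln(en/d)\le\tau\ln(1+a)$. Some learner of the form in Lemma 4 has $\mathbb EG\ge\frac1{16}\sqrt{d/n}$.*

*Proof.* Let a task $(j,y)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. Let $S_j$ be the sum of the signs of the sampled tasks with index $j$. Then $\mathbb ES_j^2=n/d$ and $\mathbb ES_j^4\le n/d+3(n/d)^2\le4(n/d)^2$. Moment comparison and Cauchy–Schwarz give

$$
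\mathbb E\|S\|_1\ge\tfrac12\sqrt{nd},\qquad\mathbb E\|S\|_1^2\le nd.\tag{11}
$$

Let $\mathcal S=\{s\in\mathbb Z^d:\|s\|_1\le12\sqrt{nd}\}$. Then $\Pr(S\notin\mathcal S)\le1/144$, and

$$
|\mathcal S|\le2^d\binom{\lfloor12\sqrt{nd}\rfloor+d}{d}\le\big(71\sqrt{n/d}\big)^d\le\frac{(en/d)^{10d}}{128}.
$$

Draw $w_1,\dots,w_\tau$ independently and uniformly from $[-1/2,1/2]^d$, and use the queries $q_t(j,y)=yw_{t,j}$. Let $\widehat S$ be the lexicographically first $s\in\mathcal S$ satisfying

$$
|C_t-K\langle w_t,s\rangle/n|<1\quad\text{for all }t,\tag{12}
$$

or zero if there is none. Output $f(j,y)=(1+y\operatorname{sgn}\widehat S_j)/2$. Then $2nG=\langle\operatorname{sgn}\widehat S,S\rangle$.

The true vector $S$ satisfies (12). Any other solution $s$ must therefore have $|\langle w_t,s-S\rangle|<2n/K$ for all $t$. Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, $\langle w_t,v\rangle$ has density at most $\sqrt2/\|v\|_2$ for $v\ne0$. Given $S$, a fixed $s$ with $\|s-S\|_2>\sqrt n/16$ thus satisfies (12) with probability at most

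$$
(91/a)^\tau\le(1+a)^{-\tau/2}\le(en/d)^{-10d}.
$$

A union bound shows that $\|\widehat S-S\|_2\le\sqrt n/16$ outside an event of probability at most $1/144+1/128\le1/64$. Outside that event,

$$
2nG\ge\|S\|_1-2\|\widehat S-S\|_1\ge\|S\|_1-\sqrt{nd}/8.
$$

On the exceptional event, $2nG\ge-\|S\|_1$. By (11) and Cauchy–Schwarz,

$$
2n\,\mathbb EG\ge\left(\tfrac12-\tfrac18-\tfrac28\right)\sqrt{nd}=\tfrac18\sqrt{nd}.
$$

Some fixed choice of $w_1,\dots,w_\tau$ does at least as well as this average. □

*Complete proof of the lower bounds in Theorem 2.* For $a\le1$, Proposition 2 gives (5). For $a\ge1$, it gives $\Gamma\gtrsim\min\{1,\sqrt{\tau/n}\}$. It remains to prove $\Gamma\gtrsim\sqrt y$, where

$$
y=\min\{1,x/L\},\qquad L=\ln(e+1/x).
$$

If $a<10^4$ or $ny<200$, then $y\le200\tau/n$, and the preceding bound suffices. Otherwise set $d=\lfloor ny/200\rfloor\ge ny/400$.

We have $y\le x$ and $y\ln(e/y)\le2x$. The second inequality is immediate if $y=1$, and otherwise follows from $1+\ln L+\ln(1/x)\le2L$. Since $s\ln(e/s)$ increases on $(0,1]$,

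$$
\frac dn\ln\frac{en}d\le\frac y{200}\ln\frac{200e}y\le\frac{(2+\ln200)\,x}{200}\le\frac x{20}.
$$

Proposition 3 now gives $\Gamma\ge\sqrt y/320$. Lemma 4 transfers both constructions to ICME. □

### A.4 The exact-zero barrier

*Complete proof of Theorem 3.* Let $\nu$ be a finitely supported law on $[-1/2,1/2]$. Draw $X_1,\dots,X_n$ independently from $\nu$, and let $R$ encode their mean. Define

$$
h(\nu)^2=\sum_{v,\rho}\left(\sqrt{\Pr(X_1=v,R=\rho)}-\sqrt{\nu(v)\Pr(R=\rho)}\right)^2,\qquad h=\sup_\nu h(\nu).
$$

**From dependence to optimism.** Take $P=\nu^\tau$ and $q_t(z)=z_t$. The joint law of $(Z_1,R_{1:\tau})$ and the product of its two marginals are both $\tau$-fold product measures. Their Hellinger affinity is $(1-h(\nu)^2/2)^\tau$, and their total variation distance is at least one minus this affinity. Choose a set $\mathcal A$ on which the joint law exceeds the product law by that distance, and output $f(z)=\mathbf 1\{(z,R_{1:\tau})\in\mathcal A\}$. Then $\mathbb EG$ equals the distance. By Lemma 4,

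$$
\sup\mathbb EG\ge1-e^{-\tau h^2/2}.\tag{13}
$$

It remains to bound $h$ from below.

**Two comparisons.** Let $E$ be an event determined by $X_1$, with probability $p>0$. For each $\rho$, apply the reverse triangle inequality in $\ell^2$ over the values $v\in E$. Summing over $\rho$ gives

$$
\sum_\rho\left(\sqrt{\Pr(R=\rho\mid E)}-\sqrt{\Pr(R=\rho)}\right)^2\le h^2/p.
$$

Write $\|R\|=\sqrt{\mathbb ER^2}$ and $\|R\|_E=\sqrt{\mathbb E[R^2\mid E]}$. The reverse triangle inequality with $|R|\le1$, and Cauchy–Schwarz, respectively give

$$
\big|\|R\|_E-\|R\|\big|\le\frac h{\sqrt p},\qquad\big|\mathbb E[R\mid E]-\mathbb ER\big|\le\big(\|R\|_E+\|R\|\big)\frac h{\sqrt p}.\tag{14}
$$

**Noise near zero.** Let $g(s)=\mathbb E[R^2\mid\Delta=s]$, so that $g(0)=0$. For $0<|s|\le1/(2n)$, let $X_i=ns$ with probability $1/(2n)$, and let $X_i=0$ otherwise. Let $N$ count the nonzero values, and take $E=\{X_1\ne0\}$. By exchangeability and $g(0)=0$,

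$$
\|R\|_E^2=2\,\mathbb E[Ng(Ns)]\ge2\,\mathbb Eg(Ns)=2\|R\|^2.
$$

The first inequality in (14) gives $(\sqrt2-1)\|R\|\le h\sqrt{2n}$. Also $\|R\|^2\ge\Pr(N=1)\,g(s)\ge g(s)/4$. Hence

$$
\sqrt{g(s)}\le7h\sqrt n\qquad\text{for }|s|\le1/(2n).\tag{15}
$$

**Growth across scales.** Put $J=\lceil\log_2n\rceil$ and $\alpha_j=2^{j-J-2}$ for $0\le j\le J$. Let $\nu_{j,y}$ be the law of $y+\sum_{i=0}^j\alpha_i\sigma_i$, where the $\sigma_i$ are independent fair signs. We use offsets $|y|\le\alpha_{j+1}$ for $j<J$, and $y=0$ for $j=J$. All these laws are supported in $[-1/2,1/2]$. Under each of them, a sampled value determines its signs.

Let $\Phi_j(y)$ be $\|R\|$ under $\nu_{j,y}$. Since $\alpha_0\le1/(4n)$, inequality (15) gives $\Phi_0(0)\le7h\sqrt n$.

Fix $j<J$. Conditioning on $\sigma_j=1$ in $X_1$ at offset $y$ gives the same law of the sample mean as conditioning on $\sigma_j=-1$ in $X_1$ at offset $y+\alpha_{j+1}/n$. When both offsets are allowed, two applications of (14) with $p=1/2$ give

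$$
|\Phi_j(y+\alpha_{j+1}/n)-\Phi_j(y)|\le2\sqrt2\,h\le3h.
$$

If $S$ is a sum of $n$ fair signs, then

$$
\Phi_{j+1}(0)^2=\mathbb E\,\Phi_j(\alpha_{j+1}S/n)^2\le\mathbb E\big(\Phi_j(0)+3h|S|\big)^2\le\big(\Phi_j(0)+3h\sqrt n\big)^2.
$$

By induction, $\Phi_J(0)\le(7+3J)h\sqrt n$.

**Unbiasedness.** Under $\nu_{J,0}$, let $E$ be the event that $\sigma_J=1$ in $X_1$. Unbiasedness gives $\mathbb E[R\mid E]-\mathbb ER=\alpha_J/n=1/(4n)$. Since $\|R\|_E\le\sqrt2\|R\|$, the second inequality in (14) yields

$$
\frac1{4n}\le(2+\sqrt2)\,h\,\Phi_J(0)\le\tfrac72(7+3J)\,h^2\sqrt n.
$$

Thus $h^2\ge1/\big(14(7+3J)n^{3/2}\big)$. Substituting this into (13) proves the theorem. □
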